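# Efficiency of Adaptive Designs When the Statistical Curvature Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression with smooth errors, Lane showed that adapting the design to the observed Fisher information improves the conditional mean square error of the fixed optimal design. The gain is worth a bounded number of observations, proportional to the statistical curvature. This work removes the need for a second derivative of the log density and shows that the gain can then be unbounded. The smallest deficiency of a fixed design and of an adaptive design are both determined, with sharp constants, on an arbitrary compact design region. This is done for conditional mean square error, unconditional mean square error and minimax risk. A two-stage design attains the adaptive bound. With Laplace errors and $p$ parameters it saves $(p-1)\sqrt{n/(4\pi p)}\,(1+o(1))$ of $n$ observations over the best fixed design, under the conditional $D$-criterion. In the exponential power family the saving takes every order $n^{a}$ with $0<a<1$. With uniform errors in the treatment model, a simple sequential rule saves a fixed fraction of the sample.

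## 1. Introduction

Two samples of equal size from a location family need not be equally informative. Fisher [5] traced the difference to the ancillary configuration of the sample. Efron and Hinkley [3] showed that in smooth families it is measured by the observed Fisher information. Lane [11, 12] turned this into a design principle: an experimenter who monitors the configuration can send later runs to the points where the data have been least informative.

This work asks how much that principle can gain when the error density has a corner or a cusp. The leading example is the Laplace distribution, whose log likelihood is piecewise linear. Observed information is of no use there, yet adaptation turns out to be worth far more than in any smooth model.

### 1.1 The Model

The responses are
$$y_j=\beta^Tz_j+\varepsilon_j,\qquad z_j=z(x_j),\qquad j=1,\dots,n,$$
where $\beta\in\mathbb R^p$, the points $x_j$ lie in a compact set $\mathcal X\subset\mathbb R^s$, and $z$ is continuous. The errors are independent with known density $f$. Write $\psi=-f'/f$ for the score and $\mu=E\psi(\varepsilon)^2$ for the Fisher information.

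A *fixed design* specifies the $x_j$ in advance. An *adaptive design* chooses $x_j$ as a measurable function of the earlier data and an independent random seed.

### 1.2 Optimal Design

For a probability measure $\xi$ on $\mathcal X$, let $M(\xi)=\int zz^T\,d\xi$. Designs are compared through a concave criterion $\Psi$ that is homogeneous of degree one. Examples are the $D$-criterion $|M|^{1/p}$ and the $A$-criterion $1/\operatorname{tr}M^{-1}$.

Let $\Psi^*$ be the maximum of $\Psi[M(\xi)]$ and $\Xi^*$ the set of maximizers. Suppose $\xi\in\Xi^*$ has finite support and weights $w_i$. Its *fixed optimal design* (FOD) places $nw_i+O(1)$ of the $n$ runs at the $i$th support point.

### 1.3 Adaptive Designs

The main result of Lane [11, Section 6] is that an observed information adaptive design beats the FOD in conditional mean square error (MSE). The margin is $\gamma^2R^*_\Psi$ observations, where $\gamma$ is Efron's statistical curvature [2] and $R^*_\Psi$ depends on the design problem. The result assumes five derivatives of $\log f$. Later work treats nonlinear models [13] and shows that adaptation reduces a conditional Cramér–Rao bound in Loewner order [14]. The efficiency theory in [14] assumes finite curvature, and its gain is again of the order of one observation.

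Outside the smooth setting, Lin, Martin and Yang [15] construct fixed optimal designs for models without Fisher information. In a single Laplace sample, information losses of order $\sqrt n$ go back to Fisher [4]; see also Akahira and Takeuchi [1].

The present results extend Lane's theorem in three ways.

1. The curvature may be infinite. It is replaced by an explicit sequence $\gamma_n^2$, and the saving may grow like $\log n$ or like any power of $n$ below the first.
2. The saving is the largest possible. Matching lower bounds cover designs that use any point of $\mathcal X$. For minimax risk they cover all adaptive designs and all estimators.
3. One interim analysis suffices.

Section 5 states the main theorems, Section 6 evaluates them and Section 7 describes their scope. The conditions and proofs are in Section 8.

## 2. Information and Conditioning

### 2.1 Conditional Mean Square Error

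For $c\in\mathbb R^p$, let $y\oplus c$ denote the data with each $y_j$ replaced by $y_j+c^Tz_j$. Call an adaptive design *invariant* if its choices are unchanged by these shifts. Fixed designs and the design of [11] are invariant. Let $\mathcal A$ be the $\sigma$-field of shift invariant events. It records the seed, the design points and the residuals.

When the $z_j$ span $\mathbb R^p$, the normalized likelihood is the probability density
$$\Pi(b)\propto\prod_j f(y_j-b^Tz_j).$$
Its mean $\hat\beta$ is Pitman's estimator [16]. The formula of Fisher and Pitman survives invariant adaptation; compare [11, Theorem 5.1].

**Theorem 2.1.** *Let $f$ be bounded and the design invariant. Then $\mathcal A$ is ancillary. If $g\ge0$ satisfies $g(y\oplus c,b+c)=g(y,b)$, then on the event that the $z_j$ span $\mathbb R^p$,*
$$E_\beta[g(y,\beta)\mid\mathcal A]=\int g(y,b)\,\Pi(b)\,db. \tag{1}$$

Consequently, when $\operatorname{Cov}(\Pi)$ is finite, every equivariant estimator $\tilde\beta$ satisfies
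$$\mathrm{MSE}[\tilde\beta\mid\mathcal A]=\operatorname{Cov}(\Pi)+(\tilde\beta-\hat\beta)(\tilde\beta-\hat\beta)^T. \tag{2}$$
Each invariant design will be paired with $\hat\beta$. By (2), the lower bounds below also apply to any equivariant version of the maximum likelihood estimate.

### 2.2 Curvature

Put $\delta_t=\delta_t(\varepsilon)=\psi(\varepsilon-t)-\psi(\varepsilon)$. The roughness of the score is described by an index $H\in(0,1]$ and a function $\omega$ such that
$$\operatorname{Var}(\delta_{hv}-\delta_{hv'})/\omega(h)\to|v-v'|^{2H}\qquad\text{as }h\downarrow0. \tag{3}$$
Define the *curvature at sample size $n$* by
$$\gamma_n^2=c_H\,\mu^{-1-H}\,n\,\omega(n^{-1/2}),\qquad c_H=\frac{4^H\,\Gamma(H+1/2)}{2\sqrt\pi}.$$
For smooth symmetric $f$, one has $H=1$, $c_1=1$ and $\omega(h)=h^2\operatorname{Var}\psi'(\varepsilon)$, so that $\gamma_n^2=\gamma^2$. The case of interest here is $\omega(h)/h^2\to\infty$, for which $\gamma_n^2\to\infty$.

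## 3. Optimal Designs

Under the conditions of Section 8, all designs in $\Xi^*$ have the same information matrix $M^*$. For symmetric $A$, let
$$G=\nabla\Psi(M^*),\qquad \mathcal K(A)=-\nabla^2\Psi(M^*)[A,A].$$
Concavity, homogeneity and the general equivalence theorem [18] give
$$B(A):=\operatorname{tr}(GA)-\Psi(A)\ge0\quad(A\ge0),\qquad z(x)^TGz(x)\le\Psi^*=\operatorname{tr}(GM^*). \tag{4}$$
The last inequality is an equality on the support of every $\xi\in\Xi^*$.

Define the variance function and the design curvature at $x$ by
$$d(x)=z^T(M^*)^{-1}z,\qquad \kappa(x)=\mathcal K(zz^T)/(2\Psi^*).$$
For $\xi\in\Xi^*$, set
$$a_C(\xi)=(1-H)\int d^H\,d\xi,\qquad R_C(\xi)=H\int d^{H-1}\kappa\,d\xi,$$
$$a_U(\xi)=a_C(\xi)+H\int d^{H-1}\,d\xi,\qquad R_U(\xi)=H\int d^{H-1}(d-1)\,d\xi.$$
The subscripts stand for conditional and unconditional.

If $p\ge2$, then $R_C$ and $R_U$ are positive. Indeed, at a support point $zz^T$ is not a multiple of $M^*$, so $\kappa>0$. Also $\Psi^*=z^TGz\le d\,\lambda_{\max}(GM^*)<d\,\Psi^*$, so $d>1$.

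## 4. Adaptive Design

The algorithm keeps Lane's idea of repairing an imbalance in the information collected so far. It measures that information by the inverse of the exact conditional MSE, which requires no derivatives.

Choose integers $k_n$ with $k_n/n\to0$ and $k_n/(\sqrt n\,\gamma_n)\to\infty$, for example $k_n=\lceil n^{3/4}\gamma_n^{1/2}\rceil$.

**Algorithm 1.** Conditional Variance Adaptive Design (CVAD)

1. Take $\xi\in\Xi^*$ with finitely many support points $x_i^*$ and weights $w_i>0$. Make $\lfloor(n-k_n)w_i\rfloor$ runs at $x_i^*$, and compute the normalized likelihood $\Pi_1$ of these data.
2. Divide the remaining runs among the same points, with counts $m_i$ that maximize
$$\Psi\Big(\operatorname{Cov}(\Pi_1)^{-1}+\mu\sum_i m_i\,z(x_i^*)z(x_i^*)^T\Big).$$

Ties are broken by a fixed rule. The CVAD is invariant, because shifts leave $\operatorname{Cov}(\Pi_1)$ unchanged.

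## 5. Efficiency of the Conditional Variance Adaptive Design

The Cramér–Rao benchmark for the criterion is $n\mu\Psi^*$. In the spirit of Hodges and Lehmann [9], the shortfall of an invariant design is expressed as a number of observations, its *deficiency*:
$$\Delta_C=n-\frac{E\,\Psi(\mathrm{MSE}[\hat\beta\mid\mathcal A]^{-1})}{\mu\Psi^*},\qquad \Delta_U=n-\frac{\Psi(\mathrm{MSE}[\hat\beta]^{-1})}{\mu\Psi^*}.$$
An undefined or infinite MSE is given inverse zero. These are the conditional and unconditional MSE criteria of [11], applied to $\hat\beta$ and $\mathcal A$.

### 5.1 Conditional Mean Square Error Efficiency

**Theorem 5.1.** *Assume Conditions 8.1 and 8.2.*

*(a) For every $\xi\in\Xi^*$ with finite support,*
$$\Delta_C(\mathrm{FOD})=\gamma_n^2[a_C(\xi)+R_C(\xi)+o(1)],\qquad \Delta_C(\mathrm{CVAD})=\gamma_n^2[a_C(\xi)+o(1)].$$

*(b) The infimum of $\Delta_C$ over all fixed designs on $\mathcal X$ is $\gamma_n^2[\min_{\Xi^*}(a_C+R_C)+o(1)]$.*

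*(c) The infimum of $\Delta_C$ over all invariant adaptive designs on $\mathcal X$ is $\gamma_n^2[\min_{\Xi^*}a_C+o(1)]$.*

By Carathéodory's theorem, both minima are attained at designs with finite support. So a suitable CVAD is asymptotically the best invariant design. For $p\ge2$ it beats the best fixed design by a number of observations of exact order $\gamma_n^2$.

The two constants describe different losses. The term $R_C$ comes from the random imbalance of information among design points, which adaptation removes. The term $a_C$ comes from the non-normal shape of the likelihood, which adaptation cannot remove.

When $H=1$, $a_C$ vanishes and $R_C=\operatorname{tr}(H_\Psi^*V_\Psi^*)/(2\Psi^*)$. Here $H_\Psi^*$ is the negative Hessian of $\Psi$ in the weights and $V_\Psi^*$ is their multinomial covariance matrix. For smooth symmetric errors the saving therefore takes Lane's form $\gamma^2R_\Psi^*$.

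### 5.2 Unconditional and Minimax Efficiency

The unconditional MSE was examined in [11] only by simulation. It admits the same analysis, and invariance can be dropped. For $\Psi(M)=1/\operatorname{tr}(LM^{-1})$ with $L$ positive definite, define for any adaptive design
$$\Delta_{\max}=n-\Big[\mu\Psi^*\inf_{\tilde\beta}\sup_\beta E_\beta(\tilde\beta-\beta)^TL(\tilde\beta-\beta)\Big]^{-1},$$
where the infimum is over all estimators.

**Theorem 5.2.** *Under Conditions 8.1 and 8.2, statements (a)–(c) hold with $(\Delta_U,a_U,R_U)$ in place of $(\Delta_C,a_C,R_C)$. For $\Psi(M)=1/\operatorname{tr}(LM^{-1})$ they also hold with $(\Delta_{\max},a_U,R_U)$, and the infimum in (c) may then be taken over all adaptive designs.*

## 6. Illustrative Examples

For the $D$-criterion, $d=p$ and $\kappa=(p-1)/2$ at every optimal support point. In every regression model, the largest conditional saving over the best fixed design is therefore
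$$\tfrac12H\,p^{H-1}(p-1)\,\gamma_n^2\,(1+o(1)). \tag{5}$$
The unconditional saving is twice this. For the $A$-criterion, $\kappa=d-1$ and $R_C=R_U$.

The error laws below satisfy Condition 8.1, as verified in Section 8.5. The exponential power density is $f(x)\propto e^{-|x|^\alpha}$, and $I_\alpha=\int\delta_1(x)^2\,dx$. The asymmetric Laplace density, which underlies quantile regression, is $\tau(1-\tau)\exp\{-x(\tau-1_{x<0})\}$.

| Errors | $H$ | $\gamma_n^2$ |
|---|---|---|
| Student; exponential power, $\alpha>3/2$, $\alpha\ne2$ | $1$ | $\gamma^2$ |
| Exponential power, $\alpha=3/2$ | $1$ | $\frac9{16}f(0)\mu^{-2}\log n$ |
| Exponential power, $1/2<\alpha<3/2$ | $\alpha-1/2$ | $c_H\mu^{-1-H}f(0)I_\alpha\,n^{3/2-\alpha}$ |
| Laplace | $1/2$ | $2\sqrt{n/\pi}$ |
| Asymmetric Laplace | $1/2$ | $\sqrt{n/[\pi\tau(1-\tau)]}$ |

*Laplace errors.* The saving (5) is asymptotic to $(p-1)\sqrt{n/(4\pi p)}$. Consider also the *treatment model*, in which $z(x)$ ranges over the $p$ coordinate vectors, with total squared error as the loss. The minimax risks over fixed designs and over all adaptive designs are, respectively,
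$$\frac{p^2}{\mu n}\Big[1+\frac{2p+o(1)}{\sqrt{\pi pn}}\Big]\qquad\text{and}\qquad\frac{p^2}{\mu n}\Big[1+\frac{p+1+o(1)}{\sqrt{\pi pn}}\Big].$$

*Uniform errors.* The exponent $3/2-\alpha$ tends to one as $\alpha\downarrow1/2$, where the Fisher information becomes infinite. The next result shows that with infinite information the saving can be linear in $n$. It adapts to allocation Wald's use of the sample range in sequential estimation [20].

**Proposition 6.1.** *Consider the treatment model with errors uniform on $(-1/2,1/2)$ and $n\ge2p$. Make two runs on each treatment, and afterwards always run the treatment with the smallest sample range. The midranges then have total MSE*
$$\frac{p(p+1)(2p+1)}{12(n+1)(n+2)}.$$
*Every fixed design has minimax total MSE at least $p^3/[2(n+p)(n+2p)]$.*

The rule thus needs asymptotically a fraction $\sqrt{(p+1)(2p+1)/(6p^2)}$ of the observations of the best fixed design. It saves about 21% for $p=2$ and about 42% for large $p$.

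## 7. Discussion

The bounded gain found in [11] is the smooth end of a scale. As the score becomes rougher, the conditional MSE fluctuates more and rebalancing is worth more. Theorems 5.1 and 5.2 give its exact asymptotic value and show that no more elaborate design improves on it.

The setting differs from that of [11] in a few respects. The estimator is Pitman's, which is the best equivariant one under each design compared. Conditioning is on all residuals; this agrees with conditioning on the within-point configurations when the design has $p$ support points. Asymmetric errors are covered when the curvature is infinite, but not when it is finite. Criteria with a singular gradient, such as the $c$-criterion, are excluded. As in [11], the error density must be known. For infinite Fisher information, only the uniform example is treated.

## 8. Technical Details

### 8.1 Technical Conditions

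**Condition 8.1** (errors).

1. The density $f$ is positive and absolutely continuous, $E|\varepsilon|^{\nu}<\infty$ for some $\nu>0$, and $E|\psi(\varepsilon)|^q<\infty$ for some $q>2$.
2. For each $k>0$, $E[\{f(\varepsilon)/f(\varepsilon-t)\}^k]=1+O(t^2)$ as $t\to0$.
3. Relation (3) holds uniformly for bounded $v,v'$, and $\omega(h)\to0$.
4. For some $C$, all small $h>0$ and all real $v$,
$$E\delta_{hv}^2\le C\omega(h)(1+|v|)^C,\qquad E|\delta_{hv}|^q\le Ch^{2-q}\omega(h)^{q/2}(1+|v|)^C.$$
5. Either $\omega(h)/h^2\to\infty$, or $f$ is symmetric and $\omega(h)/h^2$ has a positive limit.

**Condition 8.2** (design). The criterion $\Psi$ is nonnegative, continuous, concave and homogeneous of degree one on the positive semidefinite matrices. Some optimal information matrix $M^*$ is positive definite, $\Psi$ is twice continuously differentiable near $M^*$, and $G$ is positive definite. Finally, $\mathcal K(A)>0$ unless $A$ is a multiple of $M^*$.

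Condition 8.2 holds for $|M|^{1/p}$ and $1/\operatorname{tr}(LM^{-1})$ whenever $z(\mathcal X)$ spans $\mathbb R^p$. It makes $\Psi$ increasing in Loewner order. It also makes $M^*$ unique, since $\Psi$ is constant on the segment between two maximizers. Condition 8.1(1) makes $f$ bounded, since $\int|f'|\le\sqrt\mu$.

### 8.2 Proof of Theorem 2.1

Fix the seed and let $p_b$ be the density of $y$ under $b$. By invariance, $y\oplus b$ has density $p_b$ when $y$ has density $p_0$. So $\mathcal A$ is ancillary, and it suffices to take $\beta=0$.

Multiplying $g$ by the indicator of an event in $\mathcal A$ preserves its invariance, and the right side of (1) is $\mathcal A$-measurable. It therefore suffices to compare expectations for $g$ vanishing off the spanning event. Since $p_0\Pi(b)=p_b\Pi(0)$,
$$E_0\int g(y,b)\Pi(b)\,db=\int E_b[g(y,b)\Pi(0)]\,db=\int E_0[g(y,0)\Pi(-b)]\,db=E_0\,g(y,0).\qquad\square$$

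### 8.3 Expansion of the Conditional Mean Square Error

Two settings are handled together.

- **(I)** The design is invariant, $\beta$ is fixed and $\Pi$ is the normalized likelihood.
- **(B)** The design is arbitrary, $\beta\sim N(0,nI)$ and $\Pi$ is the posterior density. Expectations include averaging over $\beta$.

In (B), formula (1) holds for every $g\ge0$, with the whole data in place of $\mathcal A$.

In this subsection the number of runs may be any nonrandom number at most $2n$, and $n$ is large. The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm of a vector or matrix. Put
$$h=n^{-1/2},\quad\rho=\omega(h)^{1/2},\quad M=\frac1n\sum_j z_jz_j^T,\quad F=\mu M,\quad F^*=\mu M^*,\quad S=h\sum_j z_j\psi(\varepsilon_j).$$
Then $ch\le\rho\to0$. Let $\xi_n$ put mass $1/n$ at each $x_j$. Define
$$Z(u)=\prod_j\frac{f(\varepsilon_j-hz_j^Tu)}{f(\varepsilon_j)},$$
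multiplied in (B) by the prior ratio $\exp\{-n^{-3/2}\beta^Tu-|u|^2/(2n^2)\}$. The density of $u=\sqrt n(b-\beta)$ under $\Pi$ is $\pi=Z/\int Z$. Set
$$V=\operatorname{Cov}_\pi(u),\qquad J=V^{-1},\qquad\mathcal I=E_\pi[\nabla\log Z\,\nabla\log Z^T],\qquad D=\mathcal I-J,$$
$$r(u)=\nabla\log Z(u)-S+Fu.$$
Take $J=0$ if $V$ is infinite, and $\mathcal I=J=0$ if $\pi$ does not exist. In (I), $n\mathcal I$ is Fisher's conditional information, the quantity balanced in [14].

When $V$ and $\mathcal I$ are finite, integration by parts gives $E_\pi\nabla\log Z=0$ and $E_\pi[\nabla\log Z\,u^T]=-I$. Hence $D=\operatorname{Cov}_\pi(\nabla\log Z+Ju)\ge0$, and
$$\operatorname{Cov}_\pi(r,u)=-(J-F)V,\qquad \operatorname{Cov}_\pi(r)=\mathcal I-2F+FVF=D+(J-F)V(J-F). \tag{6}$$

The vector $\nabla\log Z(0)$ equals $S$ in (I) and $S-n^{-3/2}\beta$ in (B). Applying (1) to its outer product, and to the $q$th power of its norm, gives
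$$E\mathcal I\le EF+O(n^{-2}),\qquad E(\operatorname{tr}\mathcal I)^{q/2}\le C. \tag{7}$$
The first relation is an equality when $\pi$ exists almost surely. The second uses Jensen's inequality and Rosenthal's inequality for martingale differences [8, Theorem 2.12],
$$E\Big|\sum_j\zeta_j\Big|^q\le C\,E\Big(\sum_j E_{j-1}|\zeta_j|^2\Big)^{q/2}+C\sum_j E|\zeta_j|^q.$$
Here $E_{j-1}$ conditions on $\beta$, the seed and the first $j-1$ errors. Since $0\le J\le\mathcal I$, the matrices $J$ are uniformly integrable.

Identities (6) and (7) express the losses as squares of first order fluctuations. This is why no higher derivatives are needed. One more elementary fact will be used. For symmetric $F_0$ in a bounded set, $V\ge I/|J|$ gives
$$\frac{|J-F_0|^2}{1+|J-F_0|}\le C\operatorname{tr}[(J-F_0)V(J-F_0)]. \tag{8}$$

Define the martingale sum
$$X(u)=\frac h\rho\sum_j z_j\big\{\delta_{hz_j^Tu}(\varepsilon_j)-E_{j-1}\delta_{hz_j^Tu}(\varepsilon_j)\big\}.$$

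**Lemma 8.3.** *Uniformly for bounded $v$, $E[\psi(\varepsilon)\delta_{hv}]=o(\rho)$. Moreover,*
$$E|X(u)|^q+E|r(u)/\rho|^q\le C(1+|u|)^C,$$
*and $r(u)/\rho-X(u)\to0$ in $L^q$ for each $u$.*

*Proof.* Put $m(t)=E[\psi(\varepsilon)\delta_t]$. For smooth compactly supported $\phi$,
$$E[(\phi/f)(\varepsilon)\,\delta_t]=\int\psi(x)\{\phi(x+t)-\phi(x)\}\,dx=t\int\psi\phi'+O(t^2).$$
At $t=hv$ this is $o(\rho)$ if $h/\rho\to0$. It is also $o(\rho)$ if $f$ is symmetric and $\phi$ is odd, since then $\int\psi\phi'=0$. In either case such functions $\phi/f$ approximate $\psi$ in $L^2(f)$, while $\delta_{hv}/\rho$ is bounded in $L^2(f)$. This proves the first claim. Condition 8.1(4) also gives $|m(hv)|\le C\rho(1+|v|)^C$ for all $v$.

Writing $f(x+t)-f(x)$ as an integral of $-\psi f$ and using Fubini's theorem yields
$$E\delta_t=-\mu t-\int_0^tm(t')\,dt'. \tag{9}$$
Therefore, in (I),
$$r(u)-\rho X(u)=-h\sum_j z_j\int_0^{hz_j^Tu}m(t)\,dt.$$
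This is $o(\rho)$ for fixed $u$, and at most $C\rho(1+|u|)^C$ in norm. In (B) the prior adds a term of $L^q$ norm at most $C(1+|u|)/n$. The bound on $X$ follows from Rosenthal's inequality and Condition 8.1(4). $\square$

**Lemma 8.4.** *Fix $\eta>0$ and let $\mathcal E=\{M\ge\eta I\}$. For every $k\ge1$ and $2<q'<q$,*
$$E\big[1_{\mathcal E}\,E_\pi\{\pi(u)^k+|u|^k+|r(u)/\rho|^{q'}\}\big]=O(1).$$

*Proof.* By Jensen's inequality, $\pi(0)^k=(\int Z)^{-k}\le C\int_{|u|\le1}Z^{-k}$. Successive conditioning and Condition 8.1(2) give $EZ(u)^{-k}\le C(1+C/n)^{2n}$ for $|u|\le1$. By (1),
$$E[1_{\mathcal E}E_\pi\pi^k]=E[1_{\mathcal E}\pi(0)^k]=O(1).$$

The tails are controlled by the Hellinger method of Ibragimov and Has'minskii [10]. The affinity $\mathrm{af}(t)=\int\sqrt{f(x)f(x-t)}\,dx$ is continuous and is below one for $t\ne0$. Near zero, $1-\mathrm{af}(t)\sim\mu t^2/8$. Also $\mathrm{af}(t)\le2P(|\varepsilon|\ge|t|/2)^{1/2}\le C|t|^{-\nu/2}$. Hence $\mathrm{af}(t)\le(1+t^2)^{-c}$ for all $t$.

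The variable $Z(u)^{1/2}/\prod_j\mathrm{af}(hz_j^Tu)$ has mean at most one. With $c_0=\max|z|^2$, concavity of the logarithm gives
$$\sum_j\log\{1+(z_j^Tu)^2/n\}\ge\frac{n\,u^TMu}{c_0|u|^2}\log(1+c_0|u|^2/n).$$
Thus $E[1_{\mathcal E}Z(u)^{1/2}]\le(1+c_0|u|^2/n)^{-cn}$, a bound that decreases in $n$. Since $\pi=Z^{1/4}\pi(0)^{1/4}\pi^{3/4}$, the Cauchy–Schwarz inequality gives
$$E[1_{\mathcal E}E_\pi|u|^k]\le\Big(E\,1_{\mathcal E}\int|u|^{2k}Z^{1/2}\Big)^{1/2}\Big(E\,1_{\mathcal E}\,\pi(0)^{1/2}E_\pi\pi^{1/2}\Big)^{1/2}=O(1).$$

Finally, let $w(u)=(1+|u|)^{-K}$ with $K$ large. By Hölder's inequality,
$$E[1_{\mathcal E}E_\pi|r/\rho|^{q'}]\le\Big(E\int|r/\rho|^qw\Big)^{q'/q}\Big(E\,1_{\mathcal E}E_\pi(\pi/w)^{q'/(q-q')}\Big)^{1-q'/q}.$$
Lemma 8.3 bounds the first factor, and the two estimates just proved bound the second. $\square$

It follows that $T=1_{\mathcal E}E_\pi|r/\rho|^2$ is uniformly integrable. On $\mathcal E$, (6) gives
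$$\operatorname{tr}D+\operatorname{tr}[(J-F)V(J-F)]\le\rho^2T,\qquad\operatorname{tr}V\le C(1+\rho^2T). \tag{10}$$
By (8), $1_{\mathcal E}(J-F)=O_P(\rho)$, and so $1_{\mathcal E}(V-F^{-1})\to0$ in $L^1$.

For the next two lemmas suppose that $M\to M^*$ in probability, and fix $\eta<\lambda_{\min}(M^*)$. Let $\Sigma=(F^*)^{-1}$ and $\sigma^2=z^T\Sigma z=d/\mu$. Let $\varphi$ be the $N(\Sigma S,\Sigma)$ density, and put
$$Y=-\operatorname{Cov}_\varphi(X,u)\,F^*.$$
For $z\ne0$, Gaussian regression gives
$$E_\varphi[F^*(u-\Sigma S)\mid z^Tu]=z\,z^T(u-\Sigma S)/\sigma^2. \tag{11}$$
The $j$th term of $X$ is $z_j$ times a function of $z_j^Tu$. Hence $Y$ lies in the span of the matrices $z_jz_j^T$.

**Lemma 8.5.** *If $M\to M^*$ in probability, then $Y=O_P(1)$ and*
$$J=F+\rho Y+o_P(\rho),\qquad\operatorname{Cov}_\pi(r)=\rho^2\{\operatorname{Cov}_\varphi(X)+o_P(1)\}.$$

*Proof.* For fixed $u$,
$$\log Z(u)=u^TS-\tfrac12u^TFu+\int_0^1u^Tr(tu)\,dt=\log\{\varphi(u)/\varphi(0)\}+o_P(1).$$
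As in [19, proof of Theorem 10.1], Jensen's inequality gives
$$\frac12\int|\pi-\varphi|\le\iint\Big(1-\frac{\varphi(u)\pi(u')}{\pi(u)\varphi(u')}\Big)_+\pi(u)\varphi(u')\,du\,du'.$$
The bracket lies in $[0,1]$ and tends to zero in probability for each $(u,u')$. By Lemma 8.4 and the tightness of $S$, the region where $\max\{|u|,|u'|,\pi(u)\}>K$ contributes arbitrarily little in mean on $\mathcal E$ when $K$ is large. Dominated convergence handles the rest. So $\int|\pi-\varphi|\to0$ in probability.

By Lemmas 8.3 and 8.4, the $q'$th moments of $u$ and $r/\rho$ are $O_P(1)$ under both $\pi$ and $\varphi$. Hölder's inequality then shows that their joint moments of order at most two under $\pi$ and $\varphi$ differ by $o_P(1)$. Lemma 8.3 also gives $E_\varphi|r/\rho-X|^2=o_P(1)$. The claims now follow from (6) and $J\to F^*$. $\square$

**Lemma 8.6.** *Suppose that $M\to M^*$ in probability and $E\xi_n\to\xi$ weakly. Let*
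$$W_n=\operatorname{tr}[A\operatorname{Cov}_\varphi(X)]+\mathcal Q(Y)+o_P(1),$$
*for a fixed matrix $A$ and a fixed quadratic form $\mathcal Q$. If $W_n$ is uniformly integrable, then*
$$EW_n\to c_H\int\{\sigma^{2H}z^TAz+H\sigma^{2H-2}\mathcal Q(zz^T)\}\,d\xi,$$
*the integrand being zero at $z=0$. If instead $W_n\ge0$, the right side is a lower bound for $\liminf EW_n$.*

*Proof.* The measure $\xi_n$ may remain random in the limit. The first step shows that the second moments of $X$ nevertheless decouple from $S$.

Fix $u,u'$, a coordinate of $X(u)$ and a coordinate of $X(u')$. Denote their increments by $e_j,e_j'$ and their partial sums by $X_j,X_j'$. Let $N$ be the final value of the martingale $X_jX_j'-\sum_{i\le j}E_{i-1}e_ie_i'$. It is bounded in $L^{q/2}$. The claim is that
$$E[Ng(S)]\to0\quad\text{for every bounded continuous }g. \tag{12}$$

Fix $\theta\in\mathbb R^p$. Put $\theta_j=h\theta^Tz_j$ and let $\Phi$ be the characteristic function of $\psi(\varepsilon)$. Define
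$$\zeta_j=e^{\mathrm i\theta_j\psi(\varepsilon_j)}/\Phi(\theta_j)-1,\qquad\Lambda_j=\prod_{i\le j}(1+\zeta_i).$$
Then $\Lambda_j$ is a uniformly bounded martingale, with final value $\Lambda=e^{\mathrm i\theta^TS+\theta^TF^*\theta/2}+o_P(1)$. Orthogonality of martingale increments gives
$$E[N\Lambda]=\sum_jE\big[\Lambda_{j-1}\zeta_j(X_{j-1}e_j'+X_{j-1}'e_j+e_je_j')\big].$$

The following estimates are uniform in $j$ and in the past, and hold also for $e_j'$. Condition 8.1(4) bounds $E_{j-1}|e_j|^2$ and $E_{j-1}|e_j|^q$ by $C/n$. In conditional $L^2$ norm, $\zeta_j=\mathrm i\theta_j\psi(\varepsilon_j)+o(h)$. Lemma 8.3 gives $E_{j-1}[e_j\psi(\varepsilon_j)]=o(h)$. Hence $E_{j-1}[e_j\zeta_j]=o(1/n)$.

Next, $\zeta_j$ is bounded and $P_{j-1}(|\zeta_j|>\epsilon)=o(1/n)$ for each $\epsilon>0$. By Hölder's inequality,
$$E_{j-1}|e_je_j'\zeta_j|\le C\epsilon/n+Cn^{-2/q}\,o(1/n)^{1-2/q}.$$
Thus $E[N\Lambda]\to0$, and so $E[Ne^{\mathrm i\theta^TS}]\to0$. By uniqueness of Fourier transforms, every weak limit of $(N,S)$ satisfies $E[N\mid S]=0$. This proves (12).

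For the second step, let $W_n^0$ be $W_n$ without its $o_P(1)$ term. Let $0\le\chi\le1$ be continuous with compact support. Then $\chi(S)W_n^0$ is a finite sum of integrals of products of coordinates of $X$. The kernels are continuous in $S$ and decay exponentially in the integration variables, uniformly in $S$. So $\chi(S)W_n^0$ is bounded in $L^{q/2}$.

By (12), dominated convergence and (3), its expectation changes by $o(1)$ when $X(u)X(u')^T$ is replaced by
$$\frac12\int zz^T\big\{|z^Tu|^{2H}+|z^Tu'|^{2H}-|z^T(u-u')|^{2H}\big\}\,d\xi_n.$$
For independent standard normal variables $g_1,g_2$, rotation to $(g_1\pm g_2)/\sqrt2$ shows that
$$\tfrac12E|g_1-g_2|^{2H}=c_H,\qquad-\tfrac12E\big[g_1g_2|g_1-g_2|^{2H}\big]=Hc_H.$$
The first formula evaluates the term $\operatorname{Cov}_\varphi(X)$. The second, with (11), evaluates $\mathcal Q(Y)$. The result is
$$E[\chi(S)W_n^0]=E\Big[\chi(S)\,c_H\int\{\sigma^{2H}z^TAz+H\sigma^{2H-2}\mathcal Q(zz^T)\}\,d\xi_n\Big]+o(1).$$

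The integrand is continuous on $\mathcal X$. For uniformly integrable $W_n$, let $\chi\uparrow1$ and use the tightness of $S$. For $W_n\ge0$, the variable $\chi(S)(W_n^0-W_n)_+$ is at most $\chi(S)|W_n^0|$, so it tends to zero in mean. Hence $EW_n\ge E[\chi(S)W_n^0]-o(1)$, and again let $\chi\uparrow1$. $\square$

### 8.4 Proof of Theorems 5.1 and 5.2

The designs now have $n$ runs. Put
$$\mathcal C=E\Psi(J),\qquad\bar J=(EV)^{-1},\qquad\mathcal U=\Psi(\bar J),\qquad Q=\operatorname{tr}(GJ),$$
$$\lambda_n=c_H\mu^{-H}\Psi^*\rho^2=\mu\Psi^*\gamma_n^2/n.$$
In (I), equation (2) gives
$$\Delta_C/\gamma_n^2=(\mu\Psi^*-\mathcal C)/\lambda_n,\qquad\Delta_U/\gamma_n^2=(\mu\Psi^*-\mathcal U)/\lambda_n.$$
For $\Psi(M)=1/\operatorname{tr}(LM^{-1})$, the Bayes risk in (B) is $1/(n\mathcal U)$. Hence $\Delta_{\max}/\gamma_n^2\ge(\mu\Psi^*-\mathcal U)/\lambda_n$, with $\mathcal U$ computed in (B). Also $\Delta_{\max}\le\Delta_U$ for invariant designs. It therefore suffices to bound $\mathcal C$ and $\mathcal U$ from above in both settings, and to evaluate them in (I) for the FOD and the CVAD.

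By (7),
$$EQ\le\mu\Psi^*-\mu E[\Psi^*-\operatorname{tr}(GM)]-E\operatorname{tr}(GD)+O(n^{-2}), \tag{13}$$
with equality when $\pi$ exists almost surely. Both subtracted variables are nonnegative. Further, $\mathcal C=EQ-EB(J)$. When $EV$ is finite, expanding the product gives
$$\mathcal U\le\operatorname{tr}(G\bar J)=EQ-E\operatorname{tr}[G(J-\bar J)V(J-\bar J)]. \tag{14}$$

**Lemma 8.7.** *If $\mathcal C\ge\mu\Psi^*-o(1)$ or $\mathcal U\ge\mu\Psi^*-o(1)$, then $M\to M^*$ in probability.*

*Proof.* Suppose the hypothesis holds for $\mathcal U$. The matrices $\bar J\le EJ$ are bounded, so (13), (14) and (8) give $J-\bar J\to0$ in probability. Fatou's lemma then gives the hypothesis for $\mathcal C$.

Fix $0<\epsilon<1$ and append $\lfloor\epsilon n\rfloor$ runs of an FOD. The enlarged experiment has $M'=M+\epsilon M^*+O(1/n)$, which is bounded below. By (10), its covariance satisfies $V'-(\mu M')^{-1}\to0$ in $L^1$.

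Let $\mathcal G$ be the original $\mathcal A$ in (I), and the $\sigma$-field of the original data in (B). Then $V\ge E[V'\mid\mathcal G]$ wherever $V$ is finite. In (B) this is the variance decomposition. In (I) it follows by applying (2) to the original Pitman estimator in the enlarged experiment.

Since $M'$ is $\mathcal G$-measurable, $J\le\mu(M+\epsilon M^*)+o_P(1)I$. Uniform integrability of $J$ yields $\mathcal C\le\mu E\Psi(M+\epsilon M^*)+o(1)$. Letting $\epsilon\downarrow0$ shows that $E\Psi(M)\to\Psi^*$. The matrix $M$ lies in a compact set on which $M^*$ is the unique maximizer of $\Psi$, and the claim follows. $\square$

To bound deficiencies from below, it is enough to consider subsequences along which $\mathcal C$, or $\mathcal U$, is at least $\mu\Psi^*-C\rho^2$. Lemma 8.7 then applies. Passing to a further subsequence, $E\xi_n\to\xi\in\Xi^*$. For the FOD and the CVAD, both convergences hold by construction.

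Since $z^TGz=\Psi^*$ on the support of $\xi$, Lemma 8.6 assigns the following values.

| Expression | Value |
|---|---|
| $\rho^2\operatorname{tr}[G\operatorname{Cov}_\varphi(X)]$ | $\lambda_n\int d^H\,d\xi=\lambda_n(a_U+R_U)$ |
| $\rho^2\operatorname{tr}[G\{\operatorname{Cov}_\varphi(X)-Y\Sigma Y\}]$ | $\lambda_na_C$ |
| $\rho^2\mathcal K(Y)/(2\mu)$ | $\lambda_nR_C$ |
| $\rho^2(\operatorname{tr}GY)^2/(\mu\Psi^*)$ | $\lambda_n(a_U-a_C)$ |

In particular, (6), (10), Lemma 8.5 and the second row give
$$E[1_{\mathcal E}\operatorname{tr}(GD)]=\lambda_n[a_C(\xi)+o(1)]. \tag{15}$$

*Step 1: arbitrary adaptive designs.* From (13) and (15),
$$\mathcal C\le EQ\le\mu\Psi^*-\lambda_n[a_C(\xi)+o(1)].$$

Now suppose $\mathcal U\ge\mu\Psi^*-C\rho^2$. Then (13) and (14) force $\operatorname{tr}(GM)=\Psi^*-O_P(\rho^2)$ and $\operatorname{tr}(G\bar J)=\mu\Psi^*+O(\rho^2)$. Apply the Cauchy–Schwarz inequality to $G^{1/2}(J-\bar J)V^{1/2}$ and $G^{1/2}J^{1/2}$. With Lemma 8.5, this gives
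$$\operatorname{tr}[G(J-\bar J)V(J-\bar J)]\ge\frac{(Q-\operatorname{tr}G\bar J)^2}{Q}=\rho^2\Big\{\frac{(\operatorname{tr}GY)^2}{\mu\Psi^*}+o_P(1)\Big\}.$$
The nonnegative case of Lemma 8.6 and (14) yield $\mathcal U\le\mu\Psi^*-\lambda_n[a_U(\xi)+o(1)]$. These are the lower bounds in (c).

*Step 2: fixed designs.* Here $F$ is nonrandom and tends to $F^*$, so $\mathcal E$ is certain for large $n$. Put $B_F(J)=\operatorname{tr}[\nabla\Psi(F)J]-\Psi(J)$. This function is nonnegative, is $O(|J-F|^2)$ near $F$, and grows at most linearly. By (8) and (10), $B_F(J)\le C\rho^2T$.

Taylor's theorem gives $B_F(J)=\rho^2\{\mathcal K(Y)/(2\mu)+o_P(1)\}$. Also $EJ=F-ED+O(n^{-2})$ and $\nabla\Psi(F)\to G$. Hence
$$\mathcal C=\mu\Psi(M)-\lambda_n[a_C(\xi)+R_C(\xi)+o(1)].$$

Taking expectations in (6) gives $F(EV)F=F+E\operatorname{Cov}_\pi(r)+O(n^{-2})$. Thus $\bar J=F-E\operatorname{Cov}_\pi(r)+o(\rho^2)$, and
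$$\mathcal U=\mu\Psi(M)-\lambda_n[a_U(\xi)+R_U(\xi)+o(1)].$$
Always $\Psi(M)\le\Psi^*$. For an FOD, $\Psi(M)=\Psi^*-B(M)=\Psi^*-O(n^{-2})$. This proves (b) and the first half of (a).

*Step 3: the CVAD.* Write $z_i^*=z(x_i^*)$, and give first stage quantities the subscript 1. Both $M_1$ and $M$ tend to $M^*$ uniformly, so Section 8.3 applies to both stages. Since $k_n/n\to0$,
$$S-S_1=o_P(1),\qquad E|X(u)-X_1(u)|^2\le C(k_n/n)(1+|u|)^C.$$
It follows that $Y-Y_1=o_P(1)$.

Let $\mathcal P(A)=A-\operatorname{tr}(GA)M^*/\Psi^*$. The form $\mathcal K$ is positive definite on the range of $\mathcal P$. By homogeneity and Taylor's theorem,
$$c|\mathcal P(A)|^2\le B(A)\le C|\mathcal P(A)|^2\qquad\text{for }A\text{ near }F^*. \tag{16}$$
The algorithm maximizes $\Psi(\tilde J)$, where $\tilde J=F+(J_1-F_1)$. By (4), $\operatorname{tr}(GF)=\mu\Psi^*$ for every allocation. So the algorithm minimizes $B(\tilde J)$.

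By Lemma 8.5 and the span property of $Y_1$,
$$J_1-F_1=\rho\sum_iv_i\,z_i^*z_i^{*T}+o_P(\rho),\qquad v_i=O_P(1).$$
Consider the overall proportions $w_i'$ defined by $\mu w_i'+\rho v_i=w_i(\mu+\rho\sum_lv_l)$. They sum to one, and $w_i'=w_i+O_P(\rho)$. Since $k_n/(n\rho)\to\infty$, the second stage can reach them to within $O(1/n)$ with probability tending to one.

That allocation puts $\tilde J$ within $o_P(\rho)$ of a multiple of $M^*$. By (16), the minimizing allocation also has $\mathcal P(\tilde J)=o_P(\rho)$. Now $J-\tilde J=\rho(Y-Y_1)+o_P(\rho)=o_P(\rho)$, and therefore
$$J=F^*+\rho\,\operatorname{tr}(GY)\,M^*/\Psi^*+o_P(\rho),\qquad B(J)=o_P(\rho^2). \tag{17}$$

It remains to take expectations. Suppose $|J_1-F_1|$ is below a small constant. Comparison with an allocation for which $F=F^*+O(1/n)$, using (16), gives $|\mathcal P(\tilde J)|\le C(|J_1-F_1|+1/n)$. The same bound holds for $F-F^*=\mathcal P(\tilde J)-\mathcal P(J_1-F_1)$. Otherwise, (8) and (10) give $\rho^2T_1\ge c$. In both cases
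$$|F-F^*|^2\le C\min\{1,\rho^2(1+T_1)\}.$$

Put $\Omega=(J-F^*)V(J-F^*)$. By (10),
$$\operatorname{tr}\Omega\le2\rho^2T+2|F-F^*|^2\operatorname{tr}V\le C\rho^2(1+T+T_1).$$
Together with (8), this makes $\Omega/\rho^2$, $B(J)/\rho^2$ and $|J-F^*|/\rho$ uniformly integrable. So $EB(J)=o(\rho^2)$. Equality in (13), with (15), now gives
$$\mathcal C=EQ+o(\rho^2)=\mu\Psi^*-\lambda_n[a_C(\xi)+o(1)].$$

Likewise $\mathcal P(EJ)=o(\rho)$ and $EQ-\mu\Psi^*=O(\rho^2)$, so $EJ=F^*+o(\rho)$. Inverting the identity $F^*(EV)F^*=2F^*-EJ+E\Omega$ gives $\bar J=EJ-E\Omega+o(\rho^2)$. Hence $B(\bar J)=o(\rho^2)$ and
$$\mathcal U=EQ-E\operatorname{tr}(G\Omega)+o(\rho^2).$$
By (17), $\operatorname{tr}(G\Omega)=\rho^2\{(\operatorname{tr}GY)^2/(\mu\Psi^*)+o_P(1)\}$. The last row of the table gives $\mathcal U=\mu\Psi^*-\lambda_n[a_U(\xi)+o(1)]$. This completes (a) and shows that the bounds in (c) are attained. $\square$

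### 8.5 Verification of the Examples

Condition 8.1(1) is immediate for $q$ close enough to 2.

For part (2), put $\ell=\log\{f(\varepsilon-t)/f(\varepsilon)\}$. Since $Ee^\ell=1$,
$$0\le Ee^{-k\ell}-1\le C\,E[\ell^2e^{(k+1)|\ell|}].$$
If $\psi$ is bounded, then $|\ell|\le C|t|$ and the right side is $O(t^2)$. For exponential power errors and $|t|\le1$, one has $|\ell|\le C+C|t||\varepsilon|^\alpha$ and $\ell^2\le t\int_0^t\psi(\varepsilon-t')^2\,dt'$. For small $t$, the right side is then at most
$$Ct^2\sup_{|t'|\le1}\int\psi(x-t')^2e^{-|x|^\alpha/2}\,dx=O(t^2).$$

Parts (3)–(5) are checked case by case. By (9), $E\delta_t=O(t)$, so centering can be ignored when $\omega(h)/h^2\to\infty$.

*Laplace and asymmetric Laplace.* The score is a step function with one jump, of size $b_0$, at zero. Thus (3) holds with $H=1/2$ and $\omega(h)=b_0^2f(0)h$. Both $E\delta_t^2$ and $E|\delta_t|^q$ are at most $C|t|$, which gives part (4). In the asymmetric family, $b_0=1$ and $f(0)=\mu=\tau(1-\tau)$. The Laplace case is $\tau=1/2$, and a change of scale does not affect $\gamma_n^2$.

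*Exponential power, $1/2<\alpha<3/2$.* Here $\psi(x)=\alpha\operatorname{sgn}(x)|x|^{\alpha-1}$. Scaling gives
$$E(\delta_{hv}-\delta_{hv'})^2=h^{2\alpha-1}\int\{\psi(x-v)-\psi(x-v')\}^2f(hx)\,dx.$$
The map $v\mapsto\delta_v$ is continuous into $L^2(dx)$. So (3) holds locally uniformly, with $H=\alpha-1/2$ and $\omega(h)=f(0)I_\alpha h^{2\alpha-1}$. Scaling also gives $E|\delta_t|^k\le C|t|^{k(\alpha-1)+1}$ for $k\in\{2,q\}$, when $q$ is close to 2. This implies part (4), because $q(\alpha-1)+1\ge2-q+qH$.

*Exponential power, $\alpha=3/2$.* For bounded $v,v'$, the region $|x|\le Ch$ contributes $O(h^2)$ to the second moment. Outside it,
$$(\delta_{hv}-\delta_{hv'})^2=\tfrac9{16}(v-v')^2h^2|x|^{-1}\{1+O(h/|x|)\}.$$
So $H=1$ and $\omega(h)=\frac98f(0)h^2\log(1/h)$. Part (4) follows from $E\delta_t^2\le Ct^2\{1+\log_+(1/|t|)\}$ and the scaling bound $E|\delta_t|^q\le C|t|^{q/2+1}$.

*Student, and exponential power with $\alpha>3/2$.* For $q$ close to 2, $E|\psi'(\varepsilon-t)|^q\le C(1+|t|)^C$. Hence $E|\delta_t|^q\le C|t|^q(1+|t|)^C$, and $\delta_t/t\to-\psi'$ in $L^2(f)$. The density is symmetric, and $\operatorname{Var}\psi'(\varepsilon)>0$ except in the normal case. $\square$

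### 8.6 Proof of Proposition 6.1

Let $l_i$ be one minus the sample range for treatment $i$. By Theorem 2.1, given the current $\mathcal A$, the error of the $i$th midrange is uniform on a centered interval of length $l_i$. The total MSE is therefore $E\sum_il_i^2/12$.

Suppose a new run changes a length $l$ to $l'$. The new response minus the old midrange has conditional density $l'/l$, with $l'$ viewed as a function of that difference. Each value $l'<l$ arises from two values of the difference, with unit Jacobian. So the length changes with probability $l$. When it does, it is multiplied by an independent $\mathrm{Beta}(2,1)$ variable.

Let $l$ now denote the largest length after $n\ge2p$ runs. The claim is that $l\sim\mathrm{Beta}(2p,n-2p+1)$ and that, given $l$, the other lengths in random order are $l$ times independent $\mathrm{Beta}(2,1)$ variables.

This holds at $n=2p$, when all lengths are independent $\mathrm{Beta}(2,1)$. Assume it for some $n$, and put $b=n-2p+1$.

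- Given that the next run causes no change, $l$ has law $\mathrm{Beta}(2p,b+1)$.
- Given a change, the old $l$ has law $\mathrm{Beta}(2p+1,b)$, and all $p$ lengths are $l$ times independent $\mathrm{Beta}(2,1)$ variables. The new maximum is $l$ times an independent $\mathrm{Beta}(2p,1)$ variable, which again has law $\mathrm{Beta}(2p,b+1)$.

In both cases the other lengths have the stated conditional law, so the claim follows by induction. Consequently
$$E\sum_il_i^2=\frac{p+1}2\cdot\frac{2p(2p+1)}{(n+1)(n+2)}.$$

For a fixed design with counts $n_i\ge1$, the vector of midranges is Pitman's estimator, which is minimax for squared error in a location model [6, 7]. Its risk is $\sum_i1/[2(n_i+1)(n_i+2)]$, and convexity gives the stated bound. If some $n_i=0$, the minimax risk is infinite. $\square$

For the first order theory of Pitman's estimator under a fractional moment condition such as that in Condition 8.1(1), see Port and Stone [17].

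## References

[1] Akahira, M. and Takeuchi, K. (1990). Loss of information associated with the order statistics and related estimators in the double exponential distribution case. *Austral. J. Statist.* **32** 281–291.

[2] Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* **3** 1189–1242.

[3] Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika* **65** 457–487.

[4] Fisher, R. A. (1925). Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* **22** 700–725.

[5] Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. London Ser. A* **144** 285–307.

[6] Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 53–73.

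[7] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[8] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

[9] Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41** 783–801.

[10] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

[11] Lane, A. (2019). Efficiency of observed information adaptive designs. arXiv:1912.08162.

[12] Lane, A. (2020). Adaptive designs for optimal observed Fisher information. *J. R. Stat. Soc. Ser. B* **82** 1029–1058.

[13] Lane, A. (2021). Optimal relevant subset designs in nonlinear models. arXiv:2106.09633.

[14] Lane, A. (2022). Efficiency requires adaptation. arXiv:2206.10437.

[15] Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for nonregular models. *Ann. Statist.* **47** 3335–3359.

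[16] Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30** 391–421.

[17] Port, S. C. and Stone, C. J. (1974). Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* **2** 225–247.

[18] Pukelsheim, F. (2006). *Optimal Design of Experiments.* SIAM.

[19] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[20] Wald, A. (1950). *Statistical Decision Functions.* Wiley.
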